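\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\yT}{\boldsymbol{y}_T}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\Lip}{\mathrm{Lip}_v}
\newcommand{\df}{\overset{\mathrm{def}}{=}}

\begin{document}

\title{The Optimal Rate of Guaranteed Methods for Minimum-Time Interception at Generic Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how fast the minimum time needed to intercept a target with a Lipschitz trajectory can be computed. The cost is the number of evaluations of the trajectory, and a method is called guaranteed if it never overestimates the interception time. We construct a guaranteed algorithm that converges for every Lipschitz trajectory and, after $n$ evaluations, is at most $\log_2 n$ steps behind the fixed-point iteration of Buzikov. For a smooth norm, every target, and almost every capture radius for which the interception time is positive and finite, its asymptotic convergence factor is the smallest possible among all guaranteed methods, including those designed for that very target. For other norms, this holds after almost every translation of the target. The factor is strictly smaller than that of the fixed-point iteration unless the latter is already zero. We also obtain the optimal constant for smooth tangential contacts below the maximal target speed, and show that no deterministic method has the best rate on all trajectories. The results are illustrated by simple motions and the Dubins car.
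\end{abstract}

\section{Introduction}

A plant can intercept a target moving along a known trajectory as soon as the target comes within the capture radius of the reachable set. The minimum interception time $T^*$ is therefore the least root of a scalar equation. A standard root-finding method may jump over this root, so one wants a method whose approximations are guaranteed lower bounds.

Buzikov~\cite{Buz} constructed such a method for plants of bounded speed and arbitrary Lipschitz targets. It iterates the \emph{best universal lower estimator}, which makes the longest step justified by the current position of the target. His main theorem states that the iterates always converge to $T^*$. Related convergent algorithms were later given for the isotropic rocket~\cite{BM1} and for linear systems with a moving convex target set~\cite{BM2}. This approach originates in root finding for Lipschitz functions~\cite{Che,Suk,GA}. However, the maximality of a step made from one position does not determine the best rate of a method that combines several positions or evaluates the trajectory ahead of its current bound.

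Two other lines of work are close to this question. In computer graphics, the scalar analogue of the iteration is known as sphere tracing~\cite{Hart}. Keinert et al.~\cite{Kei} accelerate it by trying a longer step and checking it afterwards. B\'alint and Valasek~\cite{BV} choose a trial step that is optimal near a planar surface, and B\'an and Valasek~\cite{BanV} adapt the step during the run. In Lipschitz optimization, algorithms are compared with the best possible algorithm for each instance. Such comparisons hold up to a factor of four in one dimension~\cite{HJL}, and up to factors depending on the dimension and on a slope margin in general~\cite{BCG,Zhao}. Exact asymptotic constants for noisy evaluations are also given in~\cite{Zhao}. For vector-valued data, the closest work is that of Baran and Demaine~\cite{BD}. They enclose a Lipschitz curve between two samples in an ellipse, an idea they attribute to G\"unther and Wong, and approximate its nearest point to a given point with a logarithmic loss, which is unavoidable for that problem.

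We borrow the checked trial step and the two-sample enclosure from these works, and the idea of safeguarding a fast step by a slow one from methods such as Brent's~\cite{Bre}. Our contribution is the exact optimal rate for interception, together with one algorithm that attains it.
\begin{enumerate}
\item For every Lipschitz target, the algorithm produces lower bounds converging to $T^*$. After $n$ evaluations it is at most $\log_2 n$ steps behind the iteration of~\cite{Buz} (Theorem~\ref{th:conv}).
\item At transversal and smoothly tangential contacts (Definition~\ref{def:contact}), no guaranteed method has a better asymptotic rate. The iteration of~\cite{Buz} has a strictly worse rate unless it is already superlinear (Theorem~\ref{th:main}).
\item For a smooth norm, every plant and every target, the contact is transversal for almost every capture radius with $0<T^*<+\infty$. For an arbitrary norm, this is true after almost every translation of the target (Theorem~\ref{th:generic}).
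\item Suppose that the norm is Euclidean, the contact is transversal, and the data have H\"older continuous derivatives near it. If the target has its maximal speed at the contact, or the reachable set advances at least that fast, then accuracy $\delta$ takes $O(\log\log(1/\delta))$ evaluations (Theorem~\ref{th:loglog}). The iteration of~\cite{Buz} takes order $\log(1/\delta)$, except for a head-on approach at maximal speed.
\end{enumerate}
Some exceptional set is unavoidable in a result of this kind (Proposition~\ref{pr:sharp}).

Section~\ref{sec:problem} states the problem and the known facts that we use. Section~\ref{sec:main} develops the estimators, the algorithm and the rates. Section~\ref{sec:examples} treats simple motions and the Dubins car, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Problem Formulation}\label{sec:problem}

We use the setting of~\cite{Buz}. The coordinates relevant to interception lie in a finite-dimensional normed space $\mathcal{Y}$, in which the plant moves with speed at most $1$. The projection $\mathcal{R}(t)\subset\mathcal{Y}$ of its reachable set at time $t\ge0$ is nonempty and compact. The distance
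\[
\rho(t,\y)\df\min_{\bet\in\mathcal{R}(t)}\|\bet-\y\|
\]
is $1$-Lipschitz in each argument~\cite{Buz}. Our general results use no other property of the plant.

Fix a maximal target speed $v>0$ and a capture radius $\ell\ge0$. Let $\Lip$ be the set of $v$-Lipschitz maps $[0,+\infty)\to\mathcal{Y}$. For a target trajectory $\yT\in\Lip$, put
\[
P(t)\df(t,\yT(t)),\qquad g(t)\df\rho(P(t))-\ell .
\]
The function $g$ is $(1+v)$-Lipschitz. The minimum interception time is
\[
T^*=T^*[\yT]\df\min\{t\ge0:\ g(t)\le0\},
\]
where $\min\varnothing=+\infty$. For $X=(s,\z)\in\mathbb{R}\times\mathcal{Y}$ we write $|X|=|s|+\|\z\|$. We also need the sets
\begin{gather*}
\mathcal{C}\df\{(t,\y):\ t\ge0,\ \rho(t,\y)\le\ell\},\qquad \mathcal{B}\df\{\w\in\mathcal{Y}:\ \|\w\|\le v\},\\
\mathcal{K}\df\{(s,\z):\ \|\z\|\le vs\},\qquad \mathcal{K}_1\df\{(s,\z)\in\mathcal{K}:\ s\le1\}.
\end{gather*}
In this notation, the best and the simple universal lower estimators of~\cite{Buz} are
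\begin{align*}
T(t,\y)&=t+\min\{r\ge0:\ ((t,\y)+r\mathcal{K}_1)\cap\mathcal{C}\ne\varnothing\},\\
\tau(t,\y)&=t+\max\{\rho(t,\y)-\ell,0\}/(1+v).
\end{align*}
It is proved there that $\tau\le T$ and that, for $\theta\in\{\tau,T\}$ and every $\yT\in\Lip$, the iteration
\begin{equation}\label{eq:old}
t_0=0,\qquad t_n=\theta(P(t_{n-1}))
\end{equation}
is nondecreasing and converges to $T^*$. (If an iterate is infinite, so are all later ones.) Computing $t_n$ takes $n$ evaluations of $\yT$.

The function $t\mapsto\theta(P(t))$ is nondecreasing. For $\tau$ this follows from the Lipschitz bound on $g$, and for $T$ from the inclusion $P(b)+\mathcal{K}\subset P(a)+\mathcal{K}$ for $a\le b$. Consequently,
\begin{equation}\label{eq:theta}
a+\frac{g(a)}{1+v}\le\theta(P(a))\le T^*\qquad\text{for }0\le a<T^* .
\end{equation}

\begin{definition}
A \emph{method} evaluates $\yT$ at times chosen one after another, and reports a number $L_n\in[0,+\infty]$ after the $n$th evaluation. Its choices and reports depend only on the plant, $v$, $\ell$ and the values already seen. It is \emph{guaranteed} if $L_n\le T^*[\yT]$ for all $n$ and all $\yT\in\Lip$.
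\end{definition}

The evaluation times need not increase and may exceed $T^*$. A guaranteed method may also be designed for one particular trajectory, provided that it remains correct on the others. Computations involving only the plant, such as finding $T(t,\y)$, are not counted. The problem is to determine how fast $L_n$ can approach $T^*$ on a given trajectory, and to attain this rate without knowing the trajectory.

\section{Interception by Double Cones}\label{sec:main}

For $0\le a<b$ and $\w\in\mathcal{B}$, define the mean velocity and the double cone
\[
\w(a,b)\df\frac{\yT(b)-\yT(a)}{b-a},\qquad \Delta(\w)\df\mathcal{K}\cap\bigl((1,\w)-\mathcal{K}\bigr).
\]
The set $\Delta(\w)\subset\mathcal{K}_1$ is compact and convex. It contains $0$ and $(1,\w)$, and the latter is its only point with $s=1$. Convergence of sets is understood in the Hausdorff metric.

\begin{lemma}\label{lem:cones}
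Let $\yT$ be differentiable at $t>0$, and consider the property
\begin{equation}\label{eq:cones}
\Delta(\w(a,b))\to\Delta(\dot{\boldsymbol{y}}_T(t))\quad\text{if } a<b\le t,\ a\to t,\ \frac{t-a}{b-a}\text{ is bounded}.
\end{equation}
It holds if $\dot{\boldsymbol{y}}_T(t)$ is an interior or an extreme point of $\mathcal{B}$. For any norm and any $\yT\in\Lip$, it holds for almost every $t$.
\end{lemma}
\begin{proof}
Put $\w_0=\dot{\boldsymbol{y}}_T(t)$. Under the conditions in~\eqref{eq:cones}, $\w(a,b)\to\w_0$. For a linear functional $\phi$, let $\sigma_\phi(\w)=\max_{\Delta(\w)}\phi$. The set $\{(\w,X):\w\in\mathcal{B},\,X\in\Delta(\w)\}$ is compact and convex. Hence $\sigma_\phi$ is bounded, concave and upper semicontinuous on $\mathcal{B}$. Uniformly bounded compact convex sets converge if their support functions converge on a dense set. Thus it suffices to prove
\[
\liminf\sigma_\phi(\w(a,b))\ge\sigma_\phi(\w_0)
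\]
for all $\phi$ in a fixed countable dense set.

At an interior point, this is the continuity of a concave function. Let $\w_0$ be extreme, and let $(s,\z)\in\Delta(\w_0)$ with $0<s<1$. Then $\w_0$ is a proper convex combination of the points $\z/s$ and $(\w_0-\z)/(1-s)$ of $\mathcal{B}$, so $\z=s\w_0$. Thus $\Delta(\w_0)$ is the segment from $0$ to $(1,\w_0)$. The inequality follows because every $\Delta(\w)$ contains the segment from $0$ to $(1,\w)$.

Finally, almost every $t$ is a Lebesgue point of all the countably many functions $\sigma_\phi\circ\dot{\boldsymbol{y}}_T$. At such a point, Jensen's inequality gives
\[
\sigma_\phi(\w(a,b))\ge\frac1{b-a}\int_a^b\sigma_\phi(\dot{\boldsymbol{y}}_T(s))\,\mathrm{d}s\to\sigma_\phi(\w_0),
\]
since $(t-a)/(b-a)$ is bounded.\qed
\end{proof}

\subsection{Two-Point Lower Estimators}

\begin{definition}
The \emph{best two-point estimator} is
\[
H(t,\y,\w)\df\min\{r\ge0:\ ((t,\y)+r\Delta(\w))\cap\mathcal{C}\ne\varnothing\}.
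\]
A \emph{two-point estimator} is any function $h$ with $0\le h\le H$.
\end{definition}

The sets $r\Delta(\w)$ increase with $r$. Like $T$, the function $H$ does not depend on the trajectory. It decides exactly when two positions of the target exclude an interception between them.

\begin{lemma}\label{lem:two}
Let $0\le a<b$. If $b-a<H(P(a),\w(a,b))$, then $g>0$ on $[a,b]$. Otherwise, some $\tilde{\boldsymbol{y}}\in\Lip$ coincides with $\yT$ outside $(a,b)$ and satisfies $T^*[\tilde{\boldsymbol{y}}]\le b$.
\end{lemma}
\begin{proof}
The set
\[
P(a)+(b-a)\Delta(\w(a,b))=(P(a)+\mathcal{K})\cap(P(b)-\mathcal{K})
\]
contains $P(t)$ for all $t\in[a,b]$. In the first case it misses $\mathcal{C}$. In the second case it contains a point $Q\in\mathcal{C}$. The broken line through $P(a)$, $Q$, $P(b)$ is then the graph of a $v$-Lipschitz function, which we take as $\tilde{\boldsymbol{y}}$ on $[a,b]$.\qed
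\end{proof}

\subsection{Types of Contact}

\begin{definition}\label{def:contact}
Let $\ell>0$ and $0<T^*<+\infty$, and let $\yT$ be differentiable at $T^*$. Put $P_*=P(T^*)$ and $\w_*=\dot{\boldsymbol{y}}_T(T^*)$.
\begin{enumerate}
\item The contact is \emph{transversal} if~\eqref{eq:cones} holds at $t=T^*$ and there are $m>0$ and a positively homogeneous function $D:\mathcal{Y}\to\mathbb{R}$ such that
\begin{equation}\label{eq:exp}
\rho(P_*+X)=\ell-F(X)+o(|X|),\qquad F(s,\z)\df ms-D(\z-s\w_*).
\end{equation}
\item The contact is \emph{smoothly tangential} if $\yT$ and $\rho$ are $C^1$ near $T^*$ and $P_*$, $\|\w_*\|<v$, and $g'(T^*)=0$. Then~\eqref{eq:exp} holds with $m=0$ and $D=\partial_{\y}\rho(P_*)$.
\end{enumerate}
In both cases, we set
\[
\mu\df\max_{X\in\Delta(\w_*)}F(X),\qquad \mu_0\df\max_{\w\in\mathcal{B}}F(1,\w).
\]
\end{definition}

The function $F$ is continuous, because $-F$ is the directional derivative of a Lipschitz function. Also, $m=-g'(T^*)$. We do not require $D$ to be linear, so the target may have several nearest points in $\mathcal{R}(T^*)$. Transversality turns out to be generic without any smoothness assumption on the plant or the target.

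\begin{theorem}\label{th:generic}
Fix a plant and $\yT\in\Lip$. If the norm is smooth, that is, differentiable away from the origin, then the contact is transversal for almost every $\ell>0$ with $0<T^*<+\infty$. For an arbitrary norm, the same conclusion holds for the trajectory $\yT+\mathbf{p}$ for almost every $\mathbf{p}\in\mathcal{Y}$.
\end{theorem}
\begin{proof}
The functions $G(t,\z)=\rho(t,\yT(t)+\z)$ and $d(t)=G(t,\mathbf{0})$ are Lipschitz. We first show that, for almost every $t$ with $d(t)>0$,
\begin{equation}\label{eq:G}
G(t+s,\z)=d(t)+d'(t)s+D_t(\z)+o(|s|+\|\z\|)
\end{equation}
with a positively homogeneous $D_t$.

Let the norm be smooth. Being convex, it is then $C^1$ away from the origin. We use Danskin's theorem~\cite{Dan}: a minimum over a compact parameter set of functions that are jointly continuous together with their derivatives has one-sided directional derivatives, equal to the minimum of the derivatives over the minimizers. Thus, if $d(t)>0$, the functions
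\[
Q_{N,t}(\z)=N\bigl(G(t,\z/N)-d(t)\bigr)
\]
converge to a positively homogeneous $D_t(\z)$ as $N\to\infty$. They are $1$-Lipschitz, so the convergence is uniform on the unit ball. By Egorov's theorem, $\{d>0\}$ is covered, up to a null set, by countably many measurable sets $E$ on which the convergence is also uniform in $t$. Each map $t\mapsto Q_{N,t}$ is continuous in the supremum norm on the unit ball. Hence $t\mapsto D_t$ is continuous on $E$ in that norm. Taking $N=\lfloor1/\|\z\|\rfloor$, we get
\[
G(t',\z)-d(t')=Q_{N,t'}(N\z)/N=D_{t'}(\z)+o(\|\z\|)
\]
uniformly in $t'\in E$. Let $t\in E$ be a density point of $E$ at which $d$ is differentiable. For small $s$, there is $t'\in E$ with $t'=t+s+o(|s|)$. Then
\[
G(t+s,\z)=G(t',\z)+o(|s|)=d(t')+D_{t'}(\z)+o(|s|+\|\z\|),
\]
which gives~\eqref{eq:G}.

For an arbitrary norm, the theorems of Rademacher and Fubini show that, for almost every $\mathbf{p}$, the function $G$ is differentiable at $(t,\mathbf{p})$ for almost every $t$. This gives~\eqref{eq:G} for the trajectory $\yT+\mathbf{p}$, which we then use in place of $\yT$.

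Let $Z$ be the set of $t>0$ with $d(t)>0$ at which $\yT$ or $d$ is not differentiable, or~\eqref{eq:cones} or~\eqref{eq:G} fails. It is null by Lemma~\ref{lem:cones} and the above. Since $d$ is Lipschitz, the outer measure of $d(E)$ is at most $\int_E|d'|$ for every measurable $E$. Thus $d(Z\cup\{d'=0\})$ is null. Take $\ell>0$ outside this set, with $0<T^*<+\infty$. As $d(T^*)=\ell$, we have $T^*\notin Z$ and $d'(T^*)\ne0$. Since $d>\ell$ before $T^*$, the number $m=-d'(T^*)$ is positive. Finally,
\[
\rho(P_*+(s,\z))=G(T^*+s,\z-s\w_*)+o(|s|),
\]
so~\eqref{eq:G} implies~\eqref{eq:exp}.\qed
\end{proof}

We next compare the step lengths of $H$ and $T$ near a contact.

\begin{lemma}\label{lem:step}
At a transversal or smoothly tangential contact, $\mu>0$ and $m\le\mu\le\mu_0$. If $\mu=\mu_0$, then $\mu_0=m$. Moreover, as $a\uparrow T^*$ and $\Delta(\w)\to\Delta(\w_*)$,
\[
\frac{H(P(a),\w)}{g(a)}\to\frac1\mu,\qquad \frac{T(P(a))-a}{g(a)}\to\frac1{\mu_0}.
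\]
\end{lemma}
\begin{proof}
We have $\mu\ge F(1,\w_*)=m$. At a tangential contact, the linear functional $D$ is nonzero, since $\rho(P_*)=\ell>0$ and moving towards a nearest point decreases $\rho$ at unit rate. As $\|\w_*\|<v$, the set $\Delta(\w_*)$ contains $(1/2,\w_*/2+\z)$ for all small $\z$. Hence $\mu>0$ in both cases. If $(s,\z)$ attains $\mu$, then $s>0$ and $\mu=sF(1,\z/s)\le s\mu_0$. Therefore $\mu\le\mu_0$, and equality forces $s=1$, $\z=\w_*$ and $\mu=m$.

For fixed $r>0$, we claim that, uniformly in $X\in\mathcal{K}_1$,
\begin{equation}\label{eq:local}
\rho\bigl(P(a)+rg(a)X\bigr)-\ell=g(a)\bigl(1-rF(X)+o(1)\bigr).
\end{equation}
At a tangential contact, this is the mean value theorem. At a transversal contact, put $e=T^*-a$. Then $P(a)=P_*-e(1,\w_*)+o(e)$ and $g(a)=me+o(e)$. The claim follows from~\eqref{eq:exp} and the identity $F(X-e(1,\w_*))=F(X)-me$.

The minimum of~\eqref{eq:local} over $\Delta(\w)$ is $g(a)(1-r\mu+o(1))$. It is eventually positive if $r<1/\mu$ and eventually negative if $r>1/\mu$. This proves the first limit. The second follows in the same way from $\max_{\mathcal{K}_1}F=\mu_0$.\qed
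\end{proof}

We call a two-point estimator $h$ \emph{exact} at the contact if $h(P(a),\w)/g(a)\to1/\mu$ under the conditions of Lemma~\ref{lem:step}. Thus $H$ is exact. Exactness can also be achieved without solving any equation.

\begin{lemma}\label{lem:net}
For every plant, there is a two-point estimator that uses finitely many values of $\rho$ per call and is exact at every transversal or smoothly tangential contact.
\end{lemma}
\begin{proof}
Put $\gamma=\rho(t,\y)-\ell$, and set $h=0$ if $\gamma\le0$. Otherwise, take a positive integer $N=N(\gamma)$ that tends to infinity, however slowly, as $\gamma\to0$. Choose a finite $N^{-2}$-net $\mathcal{N}\subset\Delta(\w)$ in the norm $|\cdot|$. Set $h=r\gamma$, where $r$ is the largest of the numbers $0,1/N,2/N,\dots,N$ satisfying
\[
\rho((t,\y)+r\gamma X)-\ell>r\gamma N^{-2}\quad\text{for all }X\in\mathcal{N}.
\]
The Lipschitz property of $\rho$ gives $h\le H$. Fix $0<r_0<1/\mu$. By~\eqref{eq:local}, we have $\rho-\ell\ge g(a)(1-r_0\mu+o(1))$ on $P(a)+r_0g(a)\Delta(\w)$. Hence $r=\lfloor Nr_0\rfloor/N$ eventually passes the test. Together with $h\le H$, this proves exactness.\qed
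\end{proof}

\subsection{Iterative Algorithm}

Algorithm~\ref{alg} predicts the next mean velocity by the previous one. It tries a step slightly shorter than this prediction allows, and checks the step with the true mean velocity. The relative margin at \emph{level} $j$ is
\[
\varepsilon_j\df2^{1-2^j},\qquad\text{so that}\quad\varepsilon_0=1,\quad\varepsilon_{j+1}=\varepsilon_j^2/2 .
\]
A rejected trial returns the level to zero and doubles the number of trials spent at each level. Because of this doubling, the algorithm needs no modulus of differentiability for the trajectory.

\begin{algorithm}
\caption{Guaranteed lower bounds for $T^*[\yT]$}\label{alg}
\textbf{Given:} $\theta\in\{\tau,T\}$ and a two-point estimator $h$\\
\textbf{Input:} $\yT\in\Lip$
\begin{algorithmic}
\State $a\gets0$, $\w\gets\mathbf{0}$, $k\gets0$, $i\gets0$; evaluate $\yT(0)$
\Loop
  \State $L\gets\theta(P(a))$; report $L$; stop if $L=a$ or $L=+\infty$
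  \State $j\gets\lfloor i/2^k\rfloor$, $b\gets L$
  \If{$h(P(a),\w)<+\infty$}
    \State $b\gets\max\{L,\ a+(1-\varepsilon_j)h(P(a),\w)\}$
  \EndIf
  \State evaluate $\yT(b)$
  \If{$b=L$ or $b-a<h(P(a),\w(a,b))$}
    \State $\w\gets\w(a,b)$, $a\gets b$, $i\gets i+1$ \Comment{accepted}
  \Else
    \State $k\gets k+1$, $i\gets0$ \Comment{rejected}
  \EndIf
\EndLoop
\end{algorithmic}
\textbf{Output:} the reports $L_1,L_2,\dots$ (the last one is repeated after a stop)
\end{algorithm}

\begin{theorem}\label{th:conv}
For every $\yT\in\Lip$, every $\ell\ge0$ and every two-point estimator, the reports of Algorithm~\ref{alg} are nondecreasing and satisfy
\[
t_{n-\lfloor\log_2n\rfloor}\le L_n\le T^*,
\]
where $t_n$ is given by~\eqref{eq:old} with the same $\theta$. In particular, the algorithm is guaranteed and $L_n\to T^*$.
\end{theorem}
\begin{proof}
By~\eqref{eq:theta} and Lemma~\ref{lem:two}, an accepted trial preserves the inequality $a\le T^*$. Hence the reports are nondecreasing and at most $T^*$, and a stop occurs only when $L=T^*$.

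Suppose that $n$ evaluations have been made, and that $k$ of the $n-1$ trials were rejected. A trial of level zero has $b=L$ and is accepted. Thus $n-1\ge1+2+\dots+2^{k-1}$, and so $k\le\lfloor\log_2n\rfloor$. Every accepted trial moves $a$ at least to $\theta(P(a))$. Since this function is nondecreasing, induction gives $a\ge t_{n-1-k}$. Therefore $L_n\ge t_{n-k}$.\qed
\end{proof}

We now come to the main result. Put
\[
I(t)\df\int_0^t\frac{\mathrm{d}s}{g(s)},\qquad 0\le t\le T^* .
\]
At a contact $I(T^*)=+\infty$, because $g(s)\le(1+v)(T^*-s)$.

\begin{theorem}\label{th:main}
Let the contact be transversal or smoothly tangential, and let $h$ be exact at it. Denote by $L_n$ the reports of Algorithm~\ref{alg}, by $L_n'$ those of an arbitrary guaranteed method, and by $t_n$ the iterates~\eqref{eq:old} with $\theta=T$.
\begin{enumerate}
\item At a transversal contact, put $q=1-m/\mu$ and $q_0=1-m/\mu_0$. Then
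\begin{gather*}
\lim_{n\to\infty}(T^*-L_n)^{1/n}=q\le\liminf_{n\to\infty}(T^*-L'_n)^{1/n},\\
\lim_{n\to\infty}(T^*-t_n)^{1/n}=q_0,
\end{gather*}
and $q<q_0$ unless $q_0=0$.
\item At a smoothly tangential contact,
\[
\lim_{n\to\infty}\frac{I(L_n)}n=\frac1\mu\ge\limsup_{n\to\infty}\frac{I(L'_n)}n,\qquad
\lim_{n\to\infty}\frac{I(t_n)}n=\frac1{\mu_0}<\frac1\mu .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $r>0$ with $rm\le1$, put
\[
\psi(r)=\int_0^r\frac{\mathrm{d}s}{1-ms}\in(0,+\infty].
\]
We shall prove in both cases that
\begin{equation}\label{eq:goal}
\limsup\frac{I(L'_n)}n\le\psi(1/\mu)\le\liminf\frac{I(L_n)}n,\qquad\frac{I(t_n)}n\to\psi(1/\mu_0).
\end{equation}
This suffices. Indeed, the first inequality also applies to $L_n$, by Theorem~\ref{th:conv}. If $m=0$, then $\psi(r)=r$. If $m>0$, then $mI(t)\sim-\ln(T^*-t)$ as $t\uparrow T^*$, and $\exp(-m\psi(r))=1-rm$. The strict inequalities follow from Lemma~\ref{lem:step}.

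We need two observations. Fix $r>0$ with $rm<1$, and let $a\uparrow T^*$. Since $g(a)/(T^*-a)\to m$, eventually $a+rg(a)<T^*$. Also, $g(a+sg(a))/g(a)\to1-ms$ uniformly in $s\in[0,r]$. This follows from $g(t)\sim m(T^*-t)$ if $m>0$, and from $g'(t)\to0$ if $m=0$. Hence
\begin{equation}\label{eq:inc}
I(a+rg(a))-I(a)\to\psi(r).
\end{equation}
Secondly,
\begin{equation}\label{eq:chord}
\Delta(\w(a,b))\to\Delta(\w_*)\quad\text{if }a<b\le T^*,\ a\uparrow T^*,\ \frac{g(a)}{b-a}\text{ is bounded}.
\end{equation}
For $m>0$, this is~\eqref{eq:cones}. For $m=0$, we have $\w(a,b)\to\w_*$ because $\yT$ is $C^1$, and $\Delta$ is continuous at interior points of $\mathcal{B}$ by the proof of Lemma~\ref{lem:cones}.

\emph{An arbitrary guaranteed method.} There is nothing to prove if $m=\mu$. Otherwise, fix $r>1/\mu$ with $rm<1$. By~\eqref{eq:chord} and Lemma~\ref{lem:step}, there is $a_0<T^*$ such that, for every $a\in[a_0,T^*)$, the point $b=a+rg(a)$ satisfies
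\[
b<T^*,\qquad H(P(a),\w(a,b))\le b-a .
\]
Put $a_{i+1}=a_i+rg(a_i)$. This sequence increases to a zero of $g$, hence to $T^*$. The first $n$ evaluation times of the method miss one of the $n+1$ disjoint intervals $(a_i,a_{i+1})$, $0\le i\le n$. Lemma~\ref{lem:two} then provides $\tilde{\boldsymbol{y}}\in\Lip$ that gives the same $n$ answers and has $T^*[\tilde{\boldsymbol{y}}]\le a_{n+1}$. The method makes the same report on $\tilde{\boldsymbol{y}}$, so $L'_n\le a_{n+1}$. By~\eqref{eq:inc}, $I(a_{n+1})/n\to\psi(r)$. Letting $r\downarrow1/\mu$ proves the first inequality in~\eqref{eq:goal}.

\emph{Algorithm~\ref{alg}.} If it stops, then $I(L_n)=+\infty$ eventually. Suppose that it does not stop, so that $a\uparrow T^*$. By~\eqref{eq:theta}, every trial has $b-a\ge g(a)/(1+v)$. Thus~\eqref{eq:chord} applies to the accepted steps, and the stored velocity satisfies
\begin{equation}\label{eq:stored}
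h(P(a),\w)=(1/\mu+o(1))g(a).
\end{equation}
Fix $J\ge1$. We claim that every sufficiently late trial of level at most $J$ is accepted. This is clear if $b=L$. Otherwise,
\[
b-a\le(1-\varepsilon_J)(1/\mu+o(1))g(a).
\]
Since $(1-\varepsilon_J)m/\mu<1$, eventually $b<T^*$. Now~\eqref{eq:chord} and exactness give $h(P(a),\w(a,b))=(1/\mu+o(1))g(a)>b-a$, which proves the claim.

Let $k$ be the number of rejections among the first $n-1$ trials. The number of these trials that are rejected or have level below $J$ is at most
\[
k+J(1+2+\dots+2^k)\le(2J+1)2^k .
\]
This is $o(n)$ if $k$ stays bounded. If $k\to\infty$, then the level $j$ of the latest rejected trial tends to infinity, by the claim. That trial was preceded by at least $j2^{k-1}$ trials, so again $2^k=o(n)$.

Thus $n-o(n)$ trials are accepted at level at least $J$. Fix $0<r<(1-\varepsilon_J)/\mu$. By~\eqref{eq:stored}, all but finitely many of them advance $a$ by at least $rg(a)$. No trial decreases $a$, so~\eqref{eq:inc} yields $\liminf I(L_n)/n\ge\psi(r)$. Since $J$ is arbitrary, we may let $r\uparrow1/\mu$. This proves the second inequality in~\eqref{eq:goal}.

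\emph{The iteration~\eqref{eq:old}.} If $t_n<T^*$ for all $n$, then Lemma~\ref{lem:step} gives $t_{n+1}-t_n=(1/\mu_0+o(1))g(t_n)$. By~\eqref{eq:inc} and the monotonicity of $I$, we obtain $I(t_{n+1})-I(t_n)\to\psi(1/\mu_0)$, as required. If $t_n=T^*$ for some $n$, then monotonicity gives $T(P(a))=T^*$ for all $a<T^*$ close to $T^*$. Lemma~\ref{lem:step} then shows that $\mu_0=m$, and both sides of the last relation in~\eqref{eq:goal} are infinite.\qed
\end{proof}

In terms of cost, suppose that $q>0$ or that the contact is smoothly tangential. Then Algorithm~\ref{alg} reaches accuracy $\delta\to0$ with $1+o(1)$ times the least number of evaluations that any guaranteed method needs on that trajectory. The corresponding ratio for~\eqref{eq:old} tends to $\ln q/\ln q_0>1$ in the first case and to $\mu_0/\mu>1$ in the second.

\subsection{The Euclidean Norm}

From now on, the norm is Euclidean.

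\begin{lemma}\label{lem:euclid}
Let $c\in\mathbb{R}$, $\|\bnu\|=1$, $\w\in\mathcal{B}$ and $m=c-\bnu\cdot\w$. Then
\[
M(c,\bnu,\w)\df\max_{(s,\z)\in\Delta(\w)}(cs-\bnu\cdot\z)=\frac{m+S}2,
\]
where
\[
S=\sqrt{m^2+\max\{v^2-c^2,0\}\,(1-\|\w\|^2/v^2)} .
\]
\end{lemma}
\begin{proof}
Dividing $c$, $\w$ and $\z$ by $v$, we may assume that $v=1$. If $\|\w\|=1$, then $\Delta(\w)$ is a segment and $M=\max\{m,0\}$, as claimed.

Otherwise, use the Lorentz form $\langle(s,\z),(s',\z')\rangle=ss'-\z\cdot\z'$. Put $U=(1,\w)$, $N=(c,\bnu)$ and $\gamma=\sqrt{1-\|\w\|^2}$. The form is negative definite on the orthogonal complement of $U$, so its negative defines a Euclidean norm $\|\cdot\|_\perp$ there. Write $X=\sigma U+X^\perp$. Then $X\in\mathcal{K}$ means $\|X^\perp\|_\perp\le\gamma\sigma$, and hence
\[
\Delta(\w)=\{\sigma U+X^\perp:\ \|X^\perp\|_\perp\le\gamma\min\{\sigma,1-\sigma\}\}.
\]
Since $\langle N,U\rangle=m$ and $\langle N,N\rangle=c^2-1$, we have
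\[
S'\df\gamma\|N^\perp\|_\perp=\sqrt{m^2+(1-c^2)\gamma^2}.
\]
Maximizing $\langle N,X\rangle$ first over $X^\perp$, we obtain
\[
M=\max_{0\le\sigma\le1}\bigl(m\sigma+S'\min\{\sigma,1-\sigma\}\bigr)=\max\{0,\ m,\ (m+S')/2\}.
\]
If $|c|\le1$, then $S=S'\ge|m|$. If $|c|>1$, then $S'\le|m|=S$. The formula follows in both cases.\qed
\end{proof}

Suppose that $\rho$ is differentiable at the contact. Put $c=-\partial_t\rho(P_*)$ and $\bnu=\nabla_{\y}\rho(P_*)$. Then $\bnu$ is a unit vector, $c$ is the speed at which the reachable set advances towards the target, and $F(s,\z)=cs-\bnu\cdot\z$. Thus $\mu=M(c,\bnu,\w_*)$ and $\mu_0=v+c$. At a transversal contact, this gives
\begin{equation}\label{eq:q}
q=\frac{S-m}{S+m},\qquad q_0=\frac{v+\bnu\cdot\w_*}{v+c},
\end{equation}
with $S$ evaluated at $\w_*$. Here $c=m+\bnu\cdot\w_*>-v$. Hence a guaranteed method can converge superlinearly ($q=0$) if and only if $c\ge v$ or $\|\w_*\|=v$. The iteration~\eqref{eq:old} does so only if $\w_*=-v\bnu$. With a little more smoothness, the superlinear convergence becomes doubly exponential.

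\begin{theorem}\label{th:loglog}
Let the norm be Euclidean and the contact be transversal. Suppose that $\yT$ and $\rho$ have H\"older continuous derivatives near $T^*$ and $P_*$, and that $c\ge v$ or $\|\w_*\|=v$. Then, for Algorithm~\ref{alg} with $h=H$, there is $\kappa>1$ such that $T^*-L_n\le\exp(-\kappa^n)$ for all large $n$.
\end{theorem}
\begin{proof}
We may assume that the algorithm does not stop. Let $\alpha\in(0,1]$ be a common H\"older exponent. Put $e=T^*-a$, and let $e_-\ge e$ be the value of $e$ before the latest accepted step. Uniformly in $r\in[0,2]$ and $X\in\mathcal{K}_1$,
\[
\rho(P(a)+reX)-\ell=e\bigl(m-rF(X)+O(e^\alpha)\bigr).
\]
By Lemma~\ref{lem:euclid}, $M(c,\bnu,\cdot)$ is Lipschitz near $\w_*$ and equals $m$ at $\w_*$. Minimizing over $X\in\Delta(\w)$, we conclude that
\begin{equation}\label{eq:holder}
h(P(a),\w)=e\bigl(1+O(e_-^\alpha)\bigr)\quad\text{whenever }\w\in\mathcal{B},\ \w=\w_*+O(e_-^\alpha).
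\end{equation}
This applies to the stored velocity. Hence $b\le a+2e$ in late trials, and~\eqref{eq:holder} applies to $\w(a,b)$ as well. Thus both values of $h$ used in a late trial lie between $(1-\omega)e$ and $(1+\omega)e$, where $\omega=Ae_-^\alpha$ and $A>0$ is a constant. It follows that the trial is accepted if $2\omega\le\varepsilon_j$, and that an accepted trial multiplies $e$ by at most $\varepsilon_j+\omega$. Note that $\omega$ is nonincreasing and tends to zero.

Suppose that there are infinitely many rejections. Choose one so late that afterwards $\alpha(2^k-1)\ge2$ and $2\omega\le\varepsilon_2=1/8$. The following trials of levels $0$, $1$ and $2$ are accepted. Assume that $2\omega\le\varepsilon_j$ at the first trial of some level $j\ge2$. Then all $2^k$ trials of this level are accepted, and each multiplies $e$ by at most $2\varepsilon_j$. By the first trial of the next level, $\omega$ has therefore been multiplied by at most
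\[
(2\varepsilon_j)^{\alpha(2^k-1)}\le4\varepsilon_j^2\le\varepsilon_j/2 .
\]
So $2\omega\le\varepsilon_{j+1}$ at that trial. By induction, no further rejection occurs, which is a contradiction.

Thus $k$ is eventually constant, and the $n$th trial has level $j=n/2^k+O(1)$. Let $x_n=-\log_2e$ at this trial, and put $\lambda=2^{1/2^k}$. Since $x_n\to\infty$, there is $\beta>0$ such that, for all large $n$,
\[
x_{n+1}\ge x_n-\log_2(\varepsilon_j+\omega)\ge x_n+\min\{\beta\lambda^n,\ \alpha x_{n-1}/2\}.
\]
Choose $\kappa_1\in(1,\lambda]$ with $\kappa_1(\kappa_1-1)\le\alpha/2$. Choose $0<\beta_1\le\beta$ so that $x_n\ge\beta_1\kappa_1^n$ for two consecutive large indices. The recurrence extends this inequality to all later indices. Any $\kappa\in(1,\kappa_1)$ then has the required property.\qed
\end{proof}

\section{Examples}\label{sec:examples}

A supporting hyperplane gives a two-point estimator in closed form. The use of such hyperplanes to advance time is classical in minimum-time problems; see the survey in~\cite{BM2}. Let $\rho(t,\y)>\ell$, let $\bet$ be a point of $\mathcal{R}(t)$ nearest to $\y$, and put $\bnu=(\y-\bet)/\rho(t,\y)$. Suppose that
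\begin{equation}\label{eq:half}
\bnu\cdot(\mathbf{x}-\bet)\le0\quad\text{for all }\mathbf{x}\in\mathcal{R}(t).
\end{equation}
For $s\ge0$, every point of $\mathcal{R}(t+s)$ is within distance $s$ of $\mathcal{R}(t)$. Hence $\rho(t+s,\y+\z)\ge\rho(t,\y)+\bnu\cdot\z-s$, and
\begin{equation}\label{eq:h1}
h_1(t,\y,\w)\df\frac{\rho(t,\y)-\ell}{M(1,\bnu,\w)}\le H(t,\y,\w),
\end{equation}
where division by zero gives $+\infty$. At all other points we set $h_1=0$.

Suppose that $\rho$ is smooth near $P_*$, that~\eqref{eq:half} holds there, and that $c=1$. The convergence $\Delta(\w)\to\Delta(\w_*)$ implies $\w\to\w_*$, and $M$ is continuous. Therefore $h_1$ is exact. Under the hypotheses of Theorem~\ref{th:loglog}, it also satisfies~\eqref{eq:holder}, because $g(a)=me+O(e^{1+\alpha})$ and $M$ is Lipschitz near $(1,\bnu,\w_*)$. This is the only property of $H$ used in that proof. Thus Theorems~\ref{th:main} and~\ref{th:loglog} apply with $\theta=\tau$ and $h=h_1$, and each trial needs just one nearest point.

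\subsection{Simple Motions}

Here $\mathcal{R}(t)$ is the ball of radius $t$ about the origin. Outside it, $\rho(t,\y)=\|\y\|-t$, $\bnu=\y/\|\y\|$, $c=1$, and~\eqref{eq:half} holds. For $v\le1$, formula~\eqref{eq:h1} becomes
\[
h_1(t,\y,\w)=\frac{\|\y\|-t-\ell}{1-\bnu\cdot\w},
\]
and the convergence is superlinear at every transversal contact.

Let $v>1$. If $\w_*=\mathbf{0}$, then~\eqref{eq:q} gives $q=(v-1)/(v+1)$ and $q_0=v/(v+1)$. At a smoothly tangential contact, $\bnu\cdot\w_*=1$, so $\|\w_*\|\ge1$ and $\mu\le(v^2-1)/(2v)$. The asymptotic saving over~\eqref{eq:old} is then a factor of $\mu_0/\mu\ge2v/(v-1)>2$.

This plant also shows that no deterministic method has the best rate on every trajectory. The proof is a standard adversary argument, in the spirit of~\cite{Che,Suk}.

\begin{proposition}\label{pr:sharp}
Consider simple motions with $\mathcal{Y}=\mathbb{R}$, $0<v<1$ and $\ell>0$. For every guaranteed method, there is $\yT\in\Lip$ with $0<T^*<+\infty$ and $T^*-L_n\ge(v/8)^{n+1}$ for all $n$. On the same trajectory, another guaranteed method reports $T^*$ after one evaluation.
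\end{proposition}
\begin{proof}
For every $y\in\Lip$, the function $|y(t)|-t$ is strictly decreasing. Thus observing $y(r)=\ell+r$ proves that $T^*[y]=r$. The second method evaluates at one fixed time $r$, reports $r$ if it sees this value, and reports $0$ otherwise.

Put $d_n=(v/8)^n$. We construct $y_n\in\Lip$ and nested intervals $J_n=[r_n-d_n,r_n+d_n]$ such that $y_n=\ell+r_n$ on $J_n$, and the first $n$ evaluation times of the given method on $y_n$ avoid the interior of $J_n$. Start with $r_0=1$ and $y_0\equiv\ell+1$. Choose the sign in $r_{n+1}=r_n\pm2d_{n+1}$ so that $J_{n+1}$ avoids the next evaluation time. Let $y_{n+1}$ equal $y_n$ outside the interior of $J_n$, equal $\ell+r_{n+1}$ on $J_{n+1}$, and be affine on the two remaining intervals. The new slopes are at most $2d_{n+1}/(d_n-3d_{n+1})\le v$ in absolute value, and the first $n$ answers are unchanged.

The uniform limit $\yT$ coincides with $y_n$ outside the interior of $J_n$. With $r=\lim r_n$, it satisfies $\yT(r)=\ell+r$. Hence $T^*=r\ge r_n-3d_{n+1}$. Now put $r'=r_n-4d_{n+1}$, and replace $y_n$ inside $J_n$ by the broken line through $(r',\ell+r')$. Its slopes are at most $4d_{n+1}/(d_n-4d_{n+1})\le v$ in absolute value. This trajectory gives the same first $n$ answers as $\yT$ and has interception time $r'$. Therefore $L_n\le r'\le T^*-d_{n+1}$.\qed
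\end{proof}

\subsection{Dubins Car}

The car starts at the origin with heading $(0,1)$, moves at unit speed, and turns at a rate of at most $1$. A path of length $V$ that turns right through an angle $\vartheta$ and then goes straight ends at
\[
\y(\vartheta,V)=(1-\cos\vartheta,\ \sin\vartheta)+(V-\vartheta)\bnu,\qquad\bnu=(\sin\vartheta,\cos\vartheta).
\]
Let $0<\vartheta<\min\{\pi,t\}$ and $t<V$. On any admissible path, the angle between $\bnu$ and the heading at time $s\le\vartheta$ is at least $\vartheta-s$. Hence every $\mathbf{x}\in\mathcal{R}(t)$ satisfies
\[
\bnu\cdot\mathbf{x}\le\int_0^\vartheta\cos(\vartheta-s)\,\mathrm{d}s+t-\vartheta=\bnu\cdot\y(\vartheta,t).
\]
So~\eqref{eq:half} holds for $\y=\y(\vartheta,V)$ with $\bet=\y(\vartheta,t)$, and $\rho=V-t$, in agreement with~\cite{Buz}. The Jacobian of $(\vartheta,V)\mapsto\y$ has absolute value $V-\vartheta>0$. These points $(t,\y)$ therefore form an open region in which $\rho$ is smooth and $c=1$.

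For transversal and smoothly tangential contacts in this region or its mirror image, the explicit step~\eqref{eq:h1} attains the optimal rate. For such contacts elsewhere, one can use $H$ or the estimator of Lemma~\ref{lem:net}.

\subsection{Comparison of Iteration Counts}

We compare the formulas with the counts published in~\cite[Table~1]{Buz}; no new numerical experiments are involved. For simple motions with $\ell=1/10$, $v=3/4$ and $\yT(t)=(vt,1)$, we have $T^*\approx1.293$, and~\eqref{eq:q} gives $q_0\approx0.727$. This predicts about $21.7$ iterations for every three decimal digits. The published counts for accuracies $10^{-3}$, $10^{-6}$ and $10^{-9}$ are $22$, $43$ and $65$.

Now take any plant and any target that moves along a straight line at speed $v$, with $T^*<+\infty$. Run Algorithm~\ref{alg} with $h=H$. After the first trial, the stored velocity is the true one. Its double cone is a segment, so $H(P(a),\w)=T^*-a$. No trial is rejected, and
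\[
T^*-L_n\le T^*\prod_{j=1}^{n-2}\varepsilon_j=2^{\,n-2^{n-1}}\,T^*,\qquad n\ge2 .
\]
Seven evaluations thus give a relative error of at most $2^{-57}$ in exact arithmetic, although the algorithm assumes only the Lipschitz bound. For targets of this kind, the table in~\cite{Buz} lists between $7$ and $137$ iterations for accuracy $10^{-9}$.

\section{Conclusion and Further Work}\label{sec:conclusion}

Algorithm~\ref{alg} keeps the convergence guarantee of~\cite{Buz} for all Lipschitz targets (Theorem~\ref{th:conv}). With an exact estimator, it attains the best asymptotic rate of any guaranteed method at transversal and smoothly tangential contacts (Theorem~\ref{th:main}). Transversal contacts are generic in the sense of Theorem~\ref{th:generic}. At such contacts, storing one mean velocity is enough: neither a longer history nor advance knowledge of the trajectory can improve the convergence factor.

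These optimality statements are asymptotic, count only evaluations of the trajectory, and assume $\ell>0$. It would be useful to have comparable results at a fixed accuracy, or with evaluations of $\rho$ included in the cost. We have also not determined the best order of convergence when $q=0$, or the rate at a tangential contact where the target has its maximal speed.

\end{document}
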